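# Optimal Simple Regret for Fused Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity Bayesian optimization divides a budget between an expensive objective and a cheaper related function. Lu, Aguilar Escamilla, Wang and Lin recently studied the fused model $f_H(x)=(\rho^Tx)f_L(x)+f_\delta(x)$, with Gaussian process components and an unknown link $\rho$. Their simple regret bound decays no faster than $n_H^{-1/2}$, where $n_H$ and $n_L$ are the numbers of affordable high- and low-fidelity queries. We determine the optimal rate in this model. For Matérn components of smoothness $\nu_L,\nu_\delta>2$, its order in probability is
$$n_H^{-1+1/\nu_\delta}+n_L^{-1+1/\nu_L},$$
uniformly in the query costs. For squared exponential kernels on a box it is $n_H^{-1}(\log n_H/\log\log n_H)^2$. For a common smoothness below 2 it is $n_H^{-1/2}$ in every dimension. In each case the lower bound holds under the prior for every algorithm and matches up to a constant factor.

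## 1 Introduction

Design problems in engineering and materials science often require maximizing a function that can only be measured through slow, noisy experiments. Bayesian optimization (BO) models this function as a Gaussian process (GP) and chooses the experiments sequentially. Multi-fidelity BO (MFBO) adds a cheaper source, such as a coarse simulation or an in-line sensor.

Lu et al. (2026) connect the two sources through an unknown linear link and a residual GP. For their algorithm FGP-UCB they state the high-probability bound
$$S(\Lambda)=O\Big(\sqrt{\beta_{n_L}\Psi_{n_H}(\mathcal X_H)/n_H}\Big) \tag{1}$$
on the simple regret at large budgets $\Lambda$. Here $\beta$ is an exploration parameter and $\Psi$ is the information gain of the residual over a high-value region.

This result leaves three issues open. First, (1) is never smaller than order $n_H^{-1/2}$, and no lower bound accompanies it. Second, it does not improve as the low fidelity becomes cheaper. Third, its proof assumes a stability condition on the link information matrix, together with a confidence bound whose adaptive version that paper's appendix leaves unproved.

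This paper gives two algorithms that need neither hypothesis, and lower bounds showing that their rates are optimal. The table compares simple regret rates for fixed costs, equal smoothness and a box domain. Section 2.3 discusses related rates for deterministic function classes.

| Kernel | Bound (1) | Earlier single-fidelity BO bounds | This paper |
|---|---|---|---|
| Squared exponential (SE) | $\tilde O(\Lambda^{-1/2})$ | $O(\Lambda^{-1/2}\log\log\Lambda)$ | $\Theta\big(\Lambda^{-1}(\log\Lambda/\log\log\Lambda)^2\big)$ |
| Matérn, $\nu>2$ | $\tilde O(\Lambda^{-\nu/(2\nu+d)})$ | $\tilde O(\Lambda^{-1/2})$ | $\Theta(\Lambda^{-1+1/\nu})$ |
| Matérn, $\nu<2$ | $\tilde O(\Lambda^{-\nu/(2\nu+d)})$ | $\tilde O(\Lambda^{-\nu/(2\nu+d)})$ | $\Theta(\Lambda^{-1/2})$ |

Section 2 surveys earlier work. Section 3 gives the estimators, algorithms and regret bounds, and Section 4 lists what remains open. The proofs are in the Appendix.

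## 2 Literature Survey

### 2.1 Multi-Fidelity Bayesian Optimization

The autoregressive model is due to Kennedy and O'Hagan (2000). Regret upper bounds are known under a bounded discrepancy (Kandasamy et al., 2019), under additive GP errors (Song et al., 2019), and under a fixed scalar link (Chen et al., 2026). Fiegel et al. (2020) prove nearly matching bounds when the bias of a source is controlled by its cost. Zaytsev and Burnaev (2017) find the minimax interpolation error of the autoregressive model. We know of no simple regret lower bound for the fused model.

### 2.2 Regret under a Gaussian Process Prior

The information-gain analysis of Srinivas et al. (2010) underlies (1). For SE kernels and Matérn kernels with $\nu>2$, cumulative regret $\tilde O(\sqrt T)$ was obtained by Scarlett (2018) in one dimension, and by Iwazaki (2025) and Takeno and Iwazaki (2026) in general. Zheng (2026) proves such bounds in expectation, including $O(\sqrt T\log\log T)$ for SE. Dividing by $T$ gives the third column of the table. That route cannot pass $T^{-1/2}$, because expected cumulative regret is $\Omega(\sqrt T)$.

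Zheng's proof bounds the expected number of near-optimal cells of a smooth GP. Grill et al. (2018) bound this number for Brownian motion, whose noisy simple regret is $T^{-1/2}$ up to logarithms (Wang et al., 2022). Lemma D.1 gives such a count for rough Matérn fields in every dimension, by a self-bounding argument.

### 2.3 Derivative-Free Optimization

Polyak and Tsybakov (1990) introduced randomized kernel estimates of the gradient and found the rate $T^{-1+1/\beta}$ for strongly convex $\beta$-Hölder functions. Bach and Perchet (2016) and Zhang et al. (2026) develop this line further. Belitser et al. (2012) attain the corresponding rate for a nondegenerate interior maximum by two-stage sampling.

The exponent $1-1/\nu$ therefore comes from this literature. Applied path by path, however, those upper bounds need $\beta<\nu$ and lose a factor $T^\epsilon$. Their lower bounds concern worst-case functions rather than draws from a prior, and they involve one fidelity.

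We also borrow first-order correction of a surrogate (Alexandrov et al., 1998), elimination by local polynomials (Wang et al., 2018), and the schedule of sequential halving (Karnin et al., 2013).

## 3 Methodology

### 3.1 MFBO Problem Statement

The domain $\mathcal X\subseteq[0,1]^d$ is compact and convex, with nonempty interior. Subsets of $[0,r]^d$ reduce to this case by scaling. A high-fidelity query costs $c_H$ and returns $f_H(x)$ plus independent $N(0,\sigma_H^2)$ noise. A low-fidelity query costs $c_L\le c_H$ and returns $f_L(x)$ plus independent $N(0,\sigma_L^2)$ noise. Both costs and both variances are positive.

After spending at most $\Lambda$, the algorithm recommends $x_{out}\in\mathcal X$. We write $f=f_H$, $f^*=\max_{\mathcal X}f=f(x^*)$, and
$$S(\Lambda)=f^*-f(x_{out}),\qquad n=n_H=\lfloor\Lambda/c_H\rfloor,\qquad n_L=\lfloor\Lambda/c_L\rfloor .$$
As in Lu et al., known functions are maximized exactly.

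### 3.2 Fused Gaussian Process Model

We assume
$$f(x)=\rho(x)f_L(x)+f_\delta(x),\qquad \rho(x)=\rho^Tx,$$
with $\rho\in\mathbb R^d$ fixed and unknown. The processes $f_L$ and $f_\delta$ are independent centered GPs on $\mathbb R^d$, with Matérn kernels of smoothness $\nu_L,\nu_\delta\in(0,\infty]$. Smoothness $\infty$ means the SE kernel. Put $\nu=\min(\nu_L,\nu_\delta)$. The algorithms know $\nu_L$ and $\nu_\delta$, but not the length scales or noise levels.

**Assumption 1.** If $\nu_L\le2$ and $\nu_L<\nu_\delta$, then $\rho(x)$ has no zero on $\mathcal X$.

This is vacuous for every other pair of kernels. The rates are expressed through
$$r_s(N)=N^{-1+1/s}\quad(2<s<\infty),\qquad r_\infty(N)=\frac1N\Big(\frac{\log N}{\log\log N}\Big)^2 .$$
For $\nu>2$ define
$$R=r_{\nu_\delta}(n_H)+r_{\nu_L}(n_L).$$
Let $\bar R=R$, with one exception: if $\nu_\delta=\infty$ and $\mathcal X$ is not an axis-parallel box, let $\bar R=R+n^{-1}(\log n/\log\log n)^4$.

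**Conventions.** Constants $c,C>0$ may depend on $\mathcal X$, $\rho$, the kernels and the noise levels, but never on $\Lambda,c_L,c_H$. We take $n$ larger than such a constant. A *path constant* $W\ge1$ is an almost surely finite function of $(f_L,f_\delta)$ that does not depend on the budget or costs.

We write $X\preceq a$ if, for some $W,c,C$,
$$\Pr(|X|>uWa,\ W\le n)\le C(u^{-c}+n^{-c})\qquad\text{for all }u\ge1. \tag{2}$$
By Markov's inequality, this holds if $\mathbb E|X|\le Ca$ or $\mathbb E[|X|\mid f_L,f_\delta]\le Wa$. Such bounds can be added and multiplied.

If $X\preceq n^{-c}$ with $0<c\le1$, and $W'$ is a path constant, then in proving further bounds of this form we *may assume* $|X|\le1/W'$. To see this, take $u=n^{c/2}$ and enlarge $W$ to $(WW')^{2/c}$.

### 3.3 Model Inference

In this subsection $\nu>2$. Near a smooth maximum, regret is quadratic in the gradient error, so we estimate derivatives rather than values.

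Fix an even real function $\chi\in C_c^\infty(\mathbb R)$ equal to 1 on $[-1,1]$. Let $\kappa$ be the Schwartz function with $\int\kappa(\theta)e^{i\lambda\theta}d\theta=\chi(\lambda)$, and put $\kappa_m(\theta)=m\kappa(m\theta)$. Fix affinely independent $a_0,\dots,a_d\in\mathcal X$. We define directions $v_i$, a signed measure $w_m$ and a bandwidth $b$ as follows.

- If $\mathcal X=\prod_i[\underline x_i,\overline x_i]$, let $v_i(x)=(x_i-\underline x_i)(\overline x_i-x_i)e_i$ for $1\le i\le d$. Let $w_m$ be the image of $-\kappa_m'(\theta)d\theta$ under $\sin\theta$, and let $b=m$.
- Otherwise, let $v_i(x)=a_i-x$ for $0\le i\le d$. Let $w_m$ be the image of $2\kappa_m''(\theta)d\theta$ under $\sin^2(\theta/2)$, and let $b=m^2$.

In both cases $x+uv_i(x)\in\mathcal X$ for $x\in\mathcal X$ and $u$ in the support of $w_m$. Moreover,
$$\int P\,dw_m=P'(0)\quad(\deg P\le m),\qquad \int(1+b|u|)^q\,|w_m|(du)\le C_qb\quad(q\ge0). \tag{3}$$
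Indeed, either substitution turns $P$ into a trigonometric polynomial of degree at most $m$. Integration against $\kappa_m$ evaluates such polynomials at 0, so the identity follows by parts. The moment bound follows from $|\sin\theta|\le|\theta|$.

Define
$$D_mF(x)=\Big(\int F(x+uv_i(x))\,w_m(du)\Big)_i,\qquad DF(x)=\big(\nabla F(x)^Tv_i(x)\big)_i .$$
For finite $s$, let $m(s,N)$ be the least $m$ with $b\ge N^{1/(2s)}$. Let $m(\infty,N)=\lceil2\log N/\log\log N\rceil$. Set $m_H=m(\nu_\delta,n_H)$ and, if $\nu_L<\nu_\delta$, set $m_L=m(\nu_L,n_L)$. The corresponding bandwidths satisfy $b_H^2/n_H\le C\bar R$ and $b_L^2/n_L\le C\bar R$.

Integrals against a signed measure $w$ of total variation $\|w\|$ are estimated by sampling. Draw $u$ from $|w|/\|w\|$, query the corresponding point, and multiply the response by $\|w\|\frac{dw}{d|w|}(u)$. Given the paths and the past, the average of $N$ draws is unbiased, with root mean square error at most $W\|w\|/\sqrt N$. We need boundedly many estimates. Each fidelity receives half the budget, shared equally among its estimates.

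*Step 1. Pilot Surrogate Estimation.* Let $\varphi$ be a smooth probability density supported in $\mathcal X$, and let $h=n^{-1/(4d+8)}$. From high-fidelity responses $y_t$ at independent uniform points $X_1,\dots,X_N\in\mathcal X$, form
$$\hat f(x)=\frac{\operatorname{vol}\mathcal X}{Nh^d}\sum_{t=1}^Ny_t\,\varphi\Big(\frac{X_t-(1-h)x}{h}\Big).$$

*Step 2. Link Function Estimation.* If $\nu_L\ge\nu_\delta$, set $\hat\rho=0$ and make no low-fidelity queries. Otherwise we filter out the smoother residual.

Fix linearly independent interior points $z_1,\dots,z_d$, and $\epsilon>0$ such that $(1+\epsilon u)z_j\in\mathcal X$ for $|u|\le1$. Let $\pi$ be the image of $(\kappa_{2b_H}-\kappa_{b_H})(\theta)d\theta$ under $\sin\theta$. Estimate
$$A_j=\int(1+\epsilon u)f_L((1+\epsilon u)z_j)\,\pi(du),\qquad B_j=\int f((1+\epsilon u)z_j)\,\pi(du),$$
and define $\hat\rho$ by $\hat\rho^Tz_j=\hat B_j/\hat A_j$ for all $j$.

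**Lemma 3.1 (Link Function Estimation Bound).** *If $2<\nu_L<\nu_\delta$, then $|\hat\rho-\rho|\preceq b_H^{\nu_L}/\sqrt n$.*

*Step 3. Fused Derivative Estimation.* At a point $x$, let $\hat D(x)$ be the sampling estimate of
$$D_{m_H}f(x)+(D_{m_L}-D_{m_H})\big(\hat\rho(\cdot)f_L\big)(x). \tag{4}$$
The first term uses high-fidelity queries. The second uses low-fidelity queries to restore the fine scales that the first misses. It is omitted when $\nu_L\ge\nu_\delta$.

Put $\alpha=\min(1,\nu-2)/2$ and $\gamma=\alpha/(4d+8+2\bar\nu)$. Here $\bar\nu$ is the largest finite value among $\nu_L,\nu_\delta$, or 0 if both are infinite.

**Theorem 3.2 (Fused Derivative Bound).** *Let $\nu>2$, and let $x$ be chosen from earlier observations. Then*
$$|\hat D(x)-Df(x)|\le X+X'|x-x^*|,\qquad\text{where } X\preceq\sqrt{\bar R}\text{ and }X'\preceq n^{-\gamma}.$$

Appendices A and B prove these two statements. The link estimate converges slowly, but its error multiplies only the fine scales of $f_L$, whose derivative has size $b_H^{1-\nu_L}$. The product is $b_H/\sqrt n$, the size of the sampling error already present. Learning the link therefore costs only a constant factor.

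### 3.4 Query Selection and Recommendation

For smooth kernels, we repeatedly correct the slope of the pilot surrogate.

> **Algorithm 1: Fused Gradient Correction** ($\nu>2$)
>
> 1. Compute $\hat f$ and $\hat\rho$, and let $x^{(0)}$ maximize $\hat f$ over $\mathcal X$.
> 2. On a box, let $\mathcal F$ be the smallest face containing $x^{(0)}$, possibly the whole box. Otherwise let $\mathcal F=\mathcal X$.
> 3. For $j=0,\dots,J-1$, where $J=\lceil1/(2\gamma)\rceil$:
>    - Compute $\hat D=\hat D(x^{(j)})$ from fresh queries.
>    - On a box, set $\hat G_i=\hat D_i/|v_i(x^{(j)})|$, or 0 if the denominator vanishes. Otherwise solve $\hat G^T(a_i-a_0)=\hat D_i-\hat D_0$ for $1\le i\le d$.
>    - Let $x^{(j+1)}$ maximize $\hat f(x)+(\hat G-\nabla\hat f(x^{(j)}))^Tx$ over $\mathcal F$.
> 4. Output $x^{(J)}$.

For rough kernels, we search a tree. Let $h_k=2^{-k}$ and $t_k=h_k^\nu$. Let $\mathcal Q_k$ be the set of closed dyadic subcubes of $[0,1]^d$ of side $h_k$ that meet $\mathcal X$. Fix a finite set $\Sigma\subset\mathcal X$ on which interpolation by polynomials of total degree at most 4 is uniquely solvable.

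For $Q\in\mathcal Q_k$, fix $z_Q\in Q\cap\mathcal X$. By convexity, the nodes $(1-h_k)z_Q+h_k\Sigma$ lie in $\mathcal X$. To *score* $Q$, average $\lceil t_k^{-2}\rceil$ high-fidelity queries at each node and interpolate the averages by a polynomial $\hat f_Q$. The score is $U_Q=\max_{Q\cap\mathcal X}\hat f_Q$.

> **Algorithm 2: Narrowing Tree Search** ($\nu\le2$)
>
> 1. Set $\mathcal A_0=\mathcal Q_0$.
> 2. For $k=1,\dots,K$, score the children in $\mathcal Q_k$ of the cubes in $\mathcal A_{k-1}$. Let $\mathcal A_k$ contain the $L_k=\lceil2^{3\nu(K-k)/2}\rceil$ highest scorers, or all of them if there are fewer.
> 3. For the single cube $Q\in\mathcal A_K$, output a maximizer of $\hat f_Q$ on $Q\cap\mathcal X$.

Algorithm 2 uses at most $C\sum_kL_{k-1}t_k^{-2}\le C_0t_K^{-2}$ queries, where $C_0$ depends only on $d$ and $\nu$. We take the largest $K$ with $C_0t_K^{-2}\le n$, so that $t_K\le Cn^{-1/2}$.

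### 3.5 Regret Analysis

**Theorem 3.3 (Simple Regret Upper Bounds).** *Let Assumption 1 hold.*

*(a) If $\nu>2$, Algorithm 1 satisfies $S(\Lambda)\preceq\bar R$. In particular, for each $\varepsilon\in(0,1)$ there are $C_\varepsilon$ and $n_\varepsilon$, independent of the budget and costs, such that*
$$\Pr\big(S(\Lambda)\le C_\varepsilon\bar R\big)\ge1-\varepsilon\qquad\text{whenever }n_H\ge n_\varepsilon .$$

*(b) If $\nu\le2$, Algorithm 2 satisfies $\mathbb E\,S(\Lambda)\le Cn_H^{-1/2}$.*

*(c) Fix the costs and restart the algorithm with doubling budgets, always recommending the last completed output. Almost surely, for all sufficiently large $\Lambda$, the regret is at most $\bar R(\log n_H)^C$ in case (a) and $n_H^{-1/2}(\log n_H)^C$ in case (b).*

**Theorem 3.4 (Simple Regret Lower Bounds).** *Let Assumption 1 hold and let $\rho\ne0$. Put $n_*=n_H$ if $\nu_\delta\le\nu_L$, and $n_*=n_L$ otherwise. There are constants $c,p,n_0>0$ such that, for $n_H\ge n_0$, every adaptive randomized algorithm satisfies, with probability at least $p$,*
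$$S(\Lambda)\ge c\cdot\begin{cases}R,&\nu>2,\\ n_*^{-1/2}/\log n_*,&\nu=2,\\ n_*^{-1/2},&\nu<2.\end{cases}$$
*This holds even if the algorithm knows $\rho$ and both kernels.*

Appendices C–E contain the proofs. Compared with (1), the theorems have four consequences.

1. **Faster convergence.** For the SE kernels used by Lu et al., the regret falls from $\tilde O(n_H^{-1/2})$ to $\tilde O(n_H^{-1})$ on every domain considered here. Part (c) gives this simultaneously for all large budgets, which is the form in which (1) is stated.
2. **When the low fidelity helps.** Let $\nu>2$ and $\bar R=R$. If $\nu_L\ge\nu_\delta$, arbitrarily cheap low-fidelity data improve the optimal regret by at most a constant factor. If $\nu_L<\nu_\delta$, they can improve its order.
3. **How much it helps.** An algorithm using only the high fidelity is also admissible when $c_L=c_H$, so Theorem 3.4 limits it to order $r_\nu(n_H)$. For $\nu_L=5/2$ and an SE residual, this is $n_H^{-3/5}$. Algorithm 1 attains $\tilde O(n_H^{-1})$ once $c_H/c_L\ge n_H^{2/3}$.
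4. **A threshold at smoothness 2.** At fixed costs, the optimal exponent is $\max(1/2,\,1-1/\nu)$ in every dimension.

## 4 Conclusion

We have found the optimal order of simple regret in the fused model. For smooth kernels it separates into one term for each fidelity, and an unknown link does not change it. The upper bounds concern the two new algorithms, not FGP-UCB. The study is theoretical, and we have not tracked how the constants depend on $d$ or $\varepsilon$.

Logarithmic gaps remain at $\nu=2$ and for an SE residual on domains other than boxes. For $\nu>2$, the upper bound is in probability rather than in expectation. When $\nu_L<\min(2,\nu_\delta)$, the bounds match only for a bounded cost ratio. Assumption 1, where it applies, excludes domains that contain the origin.

## Appendix A. Proof of Lemma 3.1

We use three standard facts throughout the Appendix.

**(F1)** The paths are continuous. If $\nu>2$, they are locally $C^{2+\alpha}$ (Da Costa et al., 2023).

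**(F2)** The reproducing kernel Hilbert space (RKHS) of a Matérn-$s$ kernel is $H^{s+d/2}(\mathbb R^d)$, with an equivalent norm. Hence, for $\psi\in C_c^\infty$ and $h\le1$, the function $h^s\psi((\cdot-x)/h)$ has norm at most $C_\psi$.

**(F3)** Let $g$ be stationary with spectral density $\hat k$, and put $e_\omega(x)=e^{i\omega^Tx}$. The linear functionals $\lambda$ used below satisfy
$$\operatorname{Var}\lambda(g)=\int|\lambda(e_\omega)|^2\hat k(\omega)\,d\omega,\qquad|\operatorname{Cov}(\lambda(g),g(x))|\le\int|\lambda(e_\omega)|\,\hat k(\omega)\,d\omega .$$
If the smoothness is at least $s<\infty$, then $\hat k\le C(1+|\omega|)^{-2s-d}$. A matching lower bound holds when the smoothness equals $s$.

Call $f_\delta,x_1f_L,\dots,x_df_L$ the *components* of $f$, with smoothness $\nu_\delta$ or $\nu_L$ respectively. Call $e_\omega$ and $x_ke_\omega$ *waves*. On bounded sets, the $j$th derivatives of a wave are at most $C_j(1+|\omega|)^j$. For $h\le1$ and $z=h(1+|\omega|)$, splitting the integral at $z=1$ gives
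$$\int\min(z^{a},z^{a'})(1+|\omega|)^{-2s-d}d\omega\le Ch^{2s}\qquad(0\le a<2s<a'). \tag{5}$$

**Lemma A.1.** *Let $F$ be a component of smoothness at least $s\in(2,\infty]$. Let $\phi(u)=F(x+uv)$ be its restriction to a segment in $\mathcal X$. Let $\lambda(\phi)$ be either $\int\phi\,dw_m-\phi'(0)$, or $b\int\phi\,d\pi$ with $m=m_H$ and $b=b_H$.*

*(i) If $s\le m$, then $\operatorname{Var}\lambda(\phi)\le Cb^{2-2s}$.*

*(ii) If $s=\infty$ and $m=m(\infty,n)$, then $\mathbb E\sup|\lambda(\phi)|\le Cn^{-1/2}$, where the supremum is over all such segments.*

*Proof.* Both functionals annihilate polynomials of degree at most $m$, and $b\pi$ satisfies the moment bound in (3). Taylor's theorem therefore gives, for smooth $\phi$,
$$|\lambda(\phi)|\le C_qb^{1-q}\sup|\phi^{(q)}|\quad(1\le q\le m+1),\qquad|\lambda(\phi)|\le Cb\,\frac{\sup|\phi^{(m+1)}|}{(m+1)!}.$$

For (i), let $q=\lfloor s\rfloor+1$ and $z=(1+|\omega|)/b$. On a wave, $|\lambda|\le Cb\min(z,z^q)$. Apply (F3) and (5).

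For (ii), the moments of a Gaussian spectral density bound the standard deviation of each derivative of $F$ of order $q\ge1$ by $C^qq^{q/2}$. Sobolev embedding costs at most $d$ further derivatives, so the expected supremum over $\mathcal X$ obeys a bound of the same form. Hence $\mathbb E\sup|\lambda(\phi)|\le bC^mm^{-m/2}=n^{-1+o(1)}$. ∎

*Proof of Lemma 3.1.* Write $b=b_H$. Linearity of the link gives
$$B_j=(\rho^Tz_j)A_j+\int f_\delta((1+\epsilon u)z_j)\,\pi(du).$$
By Lemma A.1 with $s=\nu_\delta$, the last integral is $\preceq n^{-1/2}$. So are both sampling errors, since $\|\pi\|\le C$ and $n_L\ge n$. Thus $\hat B_j-(\rho^Tz_j)\hat A_j\preceq n^{-1/2}$.

It remains to bound the denominator. Rescaling the frequency by $b$ in (F3) gives
$$b^{2\nu_L}\operatorname{Var}A_j\ge c\int|I_b(\epsilon\,\omega^Tz_j)|^2(1+|\omega|)^{-2\nu_L-d}d\omega,$$
where
$$I_b(\lambda)=\int\big(1+\epsilon\sin(\theta/b)\big)e^{i\lambda b\sin(\theta/b)}(\kappa_2-\kappa_1)(\theta)\,d\theta .$$
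As $b\to\infty$, dominated convergence gives $I_b(\lambda)\to\chi(\lambda/2)-\chi(\lambda)$, which is continuous and not identically zero. By Fatou's lemma, $\operatorname{Var}A_j\ge cb^{-2\nu_L}$ for large $n$. Since $A_j$ is Gaussian, $1/A_j\preceq b^{\nu_L}$.

Because $\nu_L<\nu_\delta$, we have $(\hat A_j-A_j)/A_j\preceq b^{\nu_L}n^{-1/2}\le Cn^{-c}$. We may therefore assume $|\hat A_j|\ge|A_j|/2$. Dividing gives $(\hat\rho-\rho)^Tz_j\preceq b^{\nu_L}n^{-1/2}$, and the $z_j$ form a basis. ∎

## Appendix B. Proof of Theorem 3.2

The first lemma adapts the use of Alexandrov's theorem for generic objectives, as in Bolte et al. (2011).

**Lemma B.1.** *Almost surely there is $\mu>0$ such that $f^*-f(x)\ge\mu|x-x^*|^2$ on $\mathcal X$.*

*Proof.* Let $l$ be the length scale of the residual, and let $\Phi_i(x)=e^{-|x-a_i|^2/(2l^2)}$ for $0\le i\le d$. Each $\Phi_i$ lies in the RKHS of the residual. The map $x\mapsto(\log\Phi_i-\log\Phi_0)_{i\ge1}$ is affine and invertible, so $|\Phi(x)-\Phi(y)|\ge c|x-y|$ on $\mathcal X$.

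For a fixed path, $M(\xi)=\max_{\mathcal X}(f+\xi^T\Phi)$ is convex and Lipschitz. By Alexandrov's theorem, it has a second-order expansion at almost every $\xi$. At such a point, any maximizer $\bar x$ satisfies $\nabla M(\xi)=\Phi(\bar x)$, and for some $A>0$,
$$M(\xi+\zeta)\le M(\xi)+\zeta^T\Phi(\bar x)+A|\zeta|^2\qquad\text{for all }\zeta .$$
Taking $\zeta=(\Phi(x)-\Phi(\bar x))/(2A)$ gives
$$M(\xi)-f(x)-\xi^T\Phi(x)\ge|\Phi(x)-\Phi(\bar x)|^2/(4A).$$
By Fubini's theorem, some fixed $\xi$ gives $f+\xi^T\Phi$ quadratic growth almost surely. By the Cameron–Martin theorem, this process and $f$ have equivalent laws. ∎

The second lemma avoids the logarithm that a supremum bound would introduce. It applies a Kac–Rice argument to the normal map of Robinson (1992).

**Lemma B.2.** *Let $\nu>2$, and let $V$ be a continuous centered process, jointly Gaussian with $f$. If $\operatorname{Var}V(x)\le\bar\sigma^2$ on $\mathcal X$, then $\mathbb E|V(x^*)|\le C\bar\sigma$.*

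*Proof.* Let $\Pi$ be the Euclidean projection onto $\mathcal X$. The map $T(y)=\nabla f(\Pi y)+\Pi y-y$ is Lipschitz. If $x_v$ maximizes $f(x)-v^Tx$, then $y=x_v+\nabla f(x_v)-v$ satisfies $\Pi y=x_v$ and $T(y)=v$. Also $|x_v-x^*|\le|v|/\mu$ by Lemma B.1. The area formula therefore gives
$$|V(x^*)|\le\liminf_{r\to0}\frac C{r^d}\int_{\mathbb R^d}|V(\Pi y)|\,\big(2+\|\nabla^2f(\Pi y)\|\big)^d\,\mathbf 1\{|T(y)|<r\}\,dy .$$

Fix $y$ and $r\le1$, and put $\tau=|y-\Pi y|$. The indicator confines $\nabla f(\Pi y)$ to the ball of radius $r$ about $y-\Pi y$. The covariance of this gradient lies between $cI$ and $CI$, the lower bound coming from $f_\delta$. So the event has probability at most $Cr^de^{-c\tau^2}$.

Given any gradient in that ball, Gaussian regression and Cauchy–Schwarz bound the expectation of the other factors by $C\bar\sigma(1+\tau)^{d+1}$. Integrate over $y$ and apply Fatou's lemma. ∎

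*Proof of Theorem 3.2.* Let $F$ be a component and $V=(D_m-D)F$. By (F1), the function $u\mapsto\partial_{x_k}[F(x+uv_i(x))]$ has $C^{1+\alpha}$ norm at most $W$. By (3),
$$\operatorname{Lip}(V)\le W\int|u|^{1+\alpha}|w_m|(du)\le CWb^{-\alpha}. \tag{6}$$
If $F$ has smoothness at least $s$, where $2<s\le m$, then Lemmas A.1(i) and B.2 give
$$V(x^*)\preceq b^{1-s}. \tag{7}$$

We have $\hat\rho\preceq1$ by Lemma 3.1. The sampling errors of the two terms in (4) are thus $\preceq b_H/\sqrt n$ and $\preceq(b_L+b_H)/\sqrt{n_L}$. Both are $\preceq\sqrt{\bar R}$. It remains to treat the bias. Write $E_H=D_{m_H}-D$ and $E_L=D_{m_L}-D$.

First consider $E_HF$ for a component of smoothness at least $\nu_\delta$. If $\nu_\delta<\infty$, then (7) bounds its value at $x^*$ by $b_H/\sqrt n$, and (6) bounds its Lipschitz constant by $n^{-\gamma}$, both in the sense of $\preceq$. If $\nu_\delta=\infty$, its supremum is $\preceq n^{-1/2}$ by Lemma A.1(ii). This settles the case $\nu_L\ge\nu_\delta$, where the bias is $E_Hf$.

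If $\nu_L<\nu_\delta$, subtracting $Df$ from (4) leaves exactly
$$E_Hf_\delta+\sum_k\hat\rho_k\,E_L(x_kf_L)+\sum_k(\rho_k-\hat\rho_k)\,E_H(x_kf_L).$$
The first term was just treated. By (7) and Lemma 3.1, the other two, evaluated at $x^*$, are respectively
$$\preceq b_L^{1-\nu_L}\le b_L/\sqrt{n_L}\qquad\text{and}\qquad\preceq b_H^{\nu_L}n^{-1/2}b_H^{1-\nu_L}=b_H/\sqrt n .$$
By (6), their Lipschitz constants are $\preceq b_L^{-\alpha}$ and $\preceq b_H^{\nu_L-\alpha}n^{-1/2}$. Both quantities are at most $Cn^{-\gamma}$. ∎

## Appendix C. Proof of Theorem 3.3(a)

**Pilot error.** Given the paths, $\hat f(x)$ has mean $\int f((1-h)x+hz)\varphi(z)\,dz$ on $\mathcal X$. This is within $Wh^\alpha$ of $f$ in $C^2(\mathcal X)$. Each derivative of $\hat f$ of order at most $d+3$ has conditional standard deviation at most $Wh^{-2d-3}n^{-1/2}=Wh$. The embedding $H^{d+3}(\mathcal X)\subset C^2(\mathcal X)$ gives
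$$\eta:=\sup_{\mathcal X}\big(|\nabla(\hat f-f)|+\|\nabla^2(\hat f-f)\|\big)\preceq h^\alpha\le n^{-\gamma}.$$
We may assume $\eta\le\mu/2$.

Put $d_j=|x^{(j)}-x^*|$ and $S_j=f^*-f(x^{(j)})$. Since $\hat f(x^{(0)})\ge\hat f(x^*)$, we have $\mu d_0^2\le S_0\le\eta d_0$. Hence $d_0\preceq n^{-\gamma}$.

**Identification of the face.** Suppose $\mathcal X$ is a box. A $C^1$ random field from an open subset of $\mathbb R^k$ to $\mathbb R^{k+1}$, with uniformly bounded one-point densities, almost surely has no zero (Azaïs and Wschebor, 2009, Proposition 6.11). Apply this on each proper face to the tangential partial derivatives of $f$ together with one normal partial derivative. It follows that almost surely $\partial_if(x^*)\ne0$ whenever $x_i^*$ is an endpoint of its interval.

Since $\nabla\hat f(x^{(0)})-\nabla f(x^*)\preceq n^{-\gamma}$, we may assume $\partial_i\hat f(x^{(0)})\ne0$ for those $i$. This forces $x_i^{(0)}$ to be an endpoint. We may also assume that $d_0$ is smaller than every nonzero distance from a coordinate of $x^*$ to an endpoint. Then $\mathcal F$ is the smallest face containing $x^*$.

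**Contraction.** On either type of domain we now have $x^*\in\mathcal F$. We prove by induction that
$$d_j\preceq\sqrt{\bar R}+n^{-(j+1)\gamma}.$$
Let $\zeta_j$ be the norm of the part of $\hat G-\nabla f(x^{(j)})$ parallel to $\mathcal F$. On a box, the induction hypothesis lets us assume $|v_i(x^{(j)})|\ge|v_i(x^*)|/2>0$ for the free coordinates of $\mathcal F$. On other domains, $\hat G$ is a fixed linear image of $\hat D$. In both cases,
$$\zeta_j\le W|\hat D(x^{(j)})-Df(x^{(j)})|.$$

The corrected surrogate minus $f$ has gradient along $\mathcal F$ of norm at most $\eta|x-x^{(j)}|+\zeta_j$. Comparing its values at $x^{(j+1)}$ and $x^*$ gives
$$\mu d_{j+1}^2\le S_{j+1}\le d_{j+1}(\eta d_j+\eta d_{j+1}+\zeta_j).$$
Since $\eta d_{j+1}^2\le S_{j+1}/2$, we obtain
$$d_{j+1}\le\frac2\mu(\eta d_j+\zeta_j),\qquad S_{j+1}\le\frac4\mu(\eta d_j+\zeta_j)^2 .$$
Theorem 3.2 gives $\eta d_j+\zeta_j\preceq\sqrt{\bar R}+n^{-(j+2)\gamma}$, which completes the induction.

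Finally, $J\gamma\ge1/2$ and $\bar R\ge1/n$, so $S_J\preceq\bar R$. For the probability statement, choose $w$ with $\Pr(W>w)\le\varepsilon/2$. Then take $u$ and $n\ge w$ large enough that the right side of (2) is at most $\varepsilon/2$. ∎

## Appendix D. Proof of Theorem 3.3(b) and (c)

Let $\nu\le2$. For $Q\in\mathcal Q_k$, define
$$\Gamma_Q=\Gamma_Q(f)=\frac{f^*-\max_{Q\cap\mathcal X}f}{t_k},\qquad N_k(u)=\#\{Q\in\mathcal Q_k:\Gamma_Q\le u\}.$$

**Lemma D.1 (Near-Optimal Cubes).** *For all $k\ge0$ and $u\ge0$, we have $\mathbb EN_k(u)\le C(1+u)^{d/\nu}$.*

*Proof.* Let $M_k=\max_{j\le k}\mathbb EN_j(1)$, so that $1\le M_k<\infty$. For $u\ge1$, put $i=\lceil\nu^{-1}\log_2u\rceil$. If $i\le k$, a cube with $\Gamma_Q\le u$ has an ancestor at level $k-i$ with $\Gamma\le1$. If $i>k$, there are at most $2^{id}$ cubes in total. Hence
$$\mathbb EN_k(u)\le2^du^{d/\nu}M_k. \tag{8}$$
It suffices to bound $M_k$ uniformly.

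Fix $Q\in\mathcal Q_k$. Let $\psi_Q$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, equal to 1 on $Q$ and to 0 outside the concentric cube $3Q$. The function $t_k\psi_Q$ has norm at most $C$ in the RKHS of $f|_{\mathcal X}$. If $\nu=\nu_\delta$, this is (F2). Otherwise write it as $\rho(x)\cdot t_k\psi_Q/\rho(x)$. By Assumption 1, $1/\rho(x)$ agrees on $\mathcal X$ with a $C_c^\infty$ function, and multiplication by that function is bounded on $H^{\nu+d/2}$.

Consequently, for a constant $c_0\in(0,1]$, we can realize two copies of the objective as
$$f=f^\circ+c_0\xi t_k\psi_Q,\qquad f'=f^\circ+c_0\xi't_k\psi_Q .$$
Here $f^\circ,\xi,\xi'$ are independent and $\xi,\xi'$ are standard normal. Fix $A>0$.

Suppose $\Gamma_Q(f)\le1$, $|\xi|\le A$ and $\xi'>A+1/c_0$. Then $\max_{Q\cap\mathcal X}f'>f^*$, so every maximizer of $f'$ lies in $3Q$. With $p_A=\Pr(\xi'>A+1/c_0)$, this gives
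$$\Pr(\Gamma_Q(f)\le1,\ |\xi|\le A)\le p_A^{-1}\Pr(\operatorname{argmax}f\subset3Q).$$

For large $|\xi|$, use $\Gamma_Q(f')\le\Gamma_Q(f)+|\xi-\xi'|$ and $\Pr(|\xi'|\le1)>1/2$. These give
$$\Pr(\Gamma_Q(f)\le1,\ |\xi|>A)\le2\Pr\big(\Gamma_Q(f')\le2+|\xi|,\ |\xi|>A\big).$$

Now sum both bounds over $Q$. A point lies in at most $4^d$ of the cubes $3Q$, and $\xi$ is independent of $f'$. By (8),
$$\mathbb EN_k(1)\le\frac{4^d}{p_A}+2^{d+1}M_k\,\mathbb E\big[(2+|\xi|)^{d/\nu};\,|\xi|>A\big].$$
Choose $A$, depending only on $d$ and $\nu$, so that the last term is at most $M_k/2$. The inequality holds at every level, so $M_k\le4^d/p_A+M_k/2$. Since $M_k$ is finite, $M_k\le2\cdot4^d/p_A$. ∎

Attach independent noise to every cube in advance, so that $\hat f_Q$ is defined even for unvisited cubes. Write $\Delta_h^2f(x)=f(x+he_1)+f(x-he_1)-2f(x)$ and $\Delta_h^4=(\Delta_h^2)^2$.

**Lemma D.2 (Errors on Near-Optimal Cubes).** *For $Q\in\mathcal Q_k$, let $V_Q=\hat f_Q-f$. Alternatively, if $\nu<2$, let $V_Q=\Delta^4_{h_k}f$. Put $Y_Q=\sup_Q|V_Q|/t_k$. For fixed $\epsilon\in(0,1]$, the variable*
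$$Z_k=\max_{Q\in\mathcal Q_k}(Y_Q-\epsilon\Gamma_Q)$$
*is nonnegative and satisfies $\Pr(Z_k>u)\le Ce^{-cu}$, uniformly in $k$.*

*Proof.* Some cube has $\Gamma_Q=0$, so $Z_k\ge0$. Write $h=h_k$, $t=t_k$ and $\theta=\min(\nu,1)/2$. Let $X$ be either $V_Q(x)$ or $(V_Q(x)-V_Q(y))/(|x-y|/h)^\theta$, for distinct $x,y\in Q$.

Then $X$ is the sum of $\lambda(f)$ and independent Gaussian noise of variance at most $Ct^2$. The functional $\lambda$ annihilates polynomials of degree less than $q$, where $q=5$ for the first choice of $V_Q$ and $q=4$ for the second. In both cases $q>2\nu$. On a ball of radius $Ch$ about $Q$, it also satisfies
$$|\lambda(\phi)|\le C\big(\sup|\phi|+h^\theta[\phi]_\theta\big),$$
where $[\phi]_\theta$ is the Hölder seminorm. For the first choice, these claims hold because the Lagrange polynomials are bounded by $C$ and are $C/h$-Lipschitz on $Q$.

On a wave, therefore, $|\lambda|\le C\min(z^\theta,z^q)$ with $z=h(1+|\omega|)$. For $z\le1$, this follows by subtracting a Taylor polynomial. By (F3) and (5),
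$$\operatorname{Var}X\le Ct^2,\qquad\sup_{x'\in\mathcal X}|\operatorname{Cov}(X,f(x'))|\le Ct^2 .$$
Tilting the Gaussian law by $e^{\pm X/t}$ shifts $f$ by $\pm\operatorname{Cov}(X,f(\cdot))/t$. This changes $\Gamma_Q$ by at most $C$. Markov's inequality then gives
$$\Pr(|X|>ut,\ \Gamma_Q\le v)\le Ce^{-u}\Pr(\Gamma_Q\le v+C). \tag{9}$$

Next, chain over the dyadic grids of $Q$. Level $j$ has at most $C2^{jd}$ links, each of length at most $C2^{-j}h$. Apply (9) to one corner with threshold $u$, and to each link of level $j$ with threshold $u+jd$. The exceptional probabilities sum to at most $Ce^{-u}\Pr(\Gamma_Q\le v+C)$. Outside these events,
$$Y_Q\le u+C\sum_j2^{-j\theta}(u+jd)\le C(u+1).$$
Thus $\Pr(Y_Q>u,\ \Gamma_Q\le v)\le Ce^{-cu}\Pr(\Gamma_Q\le v+C)$. By Lemma D.1,
$$\Pr(Z_k>u)\le\sum_{v=0}^\infty\sum_Q\Pr(Y_Q>u+\epsilon v,\ \Gamma_Q\le v+1)\le C\sum_{v=0}^\infty e^{-c(u+\epsilon v)}(v+C)^{d/\nu}\le Ce^{-cu}.\qquad∎$$

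*Proof of (b).* Use Lemma D.2 for the interpolants, with $\epsilon$ chosen so that $(1+\epsilon)/(1-\epsilon)=2^{\nu/8}$. If $U_Q\ge U_{Q'}$ at level $k$, then $\Gamma_Q-Y_Q\le\Gamma_{Q'}+Y_{Q'}$. Since $Y_Q\le Z_k+\epsilon\Gamma_Q$ for every cube,
$$\Gamma_Q\le2^{\nu/8}\Gamma_{Q'}+CZ_k. \tag{10}$$

Let $g_k=t_k\min_{Q\in\mathcal A_k}\Gamma_Q$, so that $g_0=0$. Some cube scored at level $k$ has unnormalized gap $g_{k-1}$. It is either retained or outscored, so
$$g_k\le2^{\nu/8}g_{k-1}+Ct_kZ_k\mathbf 1\{g_k>0\}. \tag{11}$$

If $g_{k-1}=0<g_k$, then $L_k$ cubes outscored an optimal one, and (10) gives $N_k(CZ_k)\ge L_k$. By the two lemmas, this has probability at most $Ce^{-cu}+C(1+u)^{d/\nu}/L_k$ for every $u\ge0$. Taking $u=c^{-1}\log L_k$ bounds it by $CL_k^{-9/10}$.

Summing over earlier levels gives $\Pr(g_k>0)\le CL_k^{-9/10}$. All moments of $Z_k$ are bounded, so Hölder's inequality gives
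$$\mathbb E[Z_k;\,g_k>0]\le CL_k^{-5/6}\le C2^{-5\nu(K-k)/4}.$$
Iterating (11),
$$\mathbb Eg_K\le Ct_K\sum_{k\le K}2^{(1/8+1-5/4)\nu(K-k)}\le Ct_K .$$
For the final cube, $S(\Lambda)\le g_K+2t_KY_Q\le3g_K+2t_KZ_K$. Hence $\mathbb ES(\Lambda)\le Ct_K\le Cn^{-1/2}$. ∎

*Proof of (c).* Give run $j$ the budget $2^jc_H$. In case (a), apply (2) with $u=j^{2/c}$. In case (b), apply Markov's inequality with factor $j^2$. The failure probabilities are summable, and $W\le j$ eventually. At budget $\Lambda$, the last completed run had budget at least $\Lambda/4$. The Borel–Cantelli lemma gives the claim. ∎

## Appendix E. Proof of Theorem 3.4

**Posterior variance.** Let $\mathcal D$ be the full history, including the algorithm's randomness. Each query is determined by the past. So, given $\mathcal D$, the pair $(f_L,f_\delta)$ is Gaussian, with the covariance of the realized design regarded as fixed.

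Let $T$ be a derivative (when $\nu>2$) or a finite difference at $x_{out}$. For $\phi_L,\phi_\delta$ in the respective RKHSs, put $\phi_H=\rho(\cdot)\phi_L+\phi_\delta$. Then, with supremum norms over $\mathcal X$,
$$\operatorname{Var}(Tf\mid\mathcal D)\ge\frac{(T\phi_H)^2}{\|\phi_L\|^2+\|\phi_\delta\|^2+n_L\|\phi_L\|_\infty^2/\sigma_L^2+n_H\|\phi_H\|_\infty^2/\sigma_H^2}. \tag{12}$$
Indeed, the variance equals $\min_\beta\{\|T-\sum_t\beta_t\mathrm{ev}_t\|^2+\sum_t\beta_t^2\sigma_t^2\}$. Here $\mathrm{ev}_t$ is the $t$th evaluation functional on the product RKHS, and $\sigma_t^2$ is its noise variance. Apply $T=(T-\sum_t\beta_t\mathrm{ev}_t)+\sum_t\beta_t\mathrm{ev}_t$ to $(\phi_L,\phi_\delta)$ and use Cauchy–Schwarz.

For a Matérn-$s$ process we use the test function
$$h^s\psi\big((x-x_{out})/h\big),\qquad h^s\le N^{-1/2}, \tag{13}$$
and set the other test function to zero. Here $N=n_H$ for the residual and $N=n_L$ for $f_L$. By (F2) and $n_H\le n_L$, the denominator in (12) is at most $C$.

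**An interior event.** Choose a closed ball $\mathcal U$ in the interior of $\mathcal X$ on which the link has no zero. Let
$$\mathcal I=\Big\{f^*-\sup_{\mathcal X\setminus\mathcal U}f\ge1\Big\}.$$
The RKHS of the residual is dense in $C(\mathcal X)$, so $f$ has full support and $p_0=\Pr(\mathcal I)>0$. On $\mathcal I$, either $S(\Lambda)\ge1$ or $x_{out}\in\mathcal U$.

**The case $\nu>2$.** We first show that, when $x_{out}\in\mathcal U$,
$$\operatorname{Var}(\partial_1f(x_{out})\mid\mathcal D)\ge cR. \tag{14}$$
For each Matérn process, use (13) with $h^s=N^{-1/2}$ and $\psi(y)=y_1$ near 0. This gives the lower bound $ch^{2s-2}=c\,r_s(N)$.

For an SE residual of length scale $l$, put $y=x-x_{out}$ and take
$$\phi_\delta(x)=n^{-1/2}P_m(y_1)\,e^{-|y|^2/(2l^2)}.$$
Here $P_m$ is the Chebyshev polynomial of the largest odd degree $m\le\log n/(2\log\log n)$. The functions $(y_1/l)^je^{-|y|^2/(2l^2)}/\sqrt{j!}$ are orthonormal for the unit-variance kernel (Steinwart et al., 2006). The absolute values of the coefficients of $P_m$ sum to at most $3^m$. Hence $\|\phi_\delta\|^2\le C^mm!/n\le C$. Also $\|\phi_\delta\|_\infty\le n^{-1/2}$ and $|\partial_1\phi_\delta(x_{out})|=mn^{-1/2}$, so (12) gives $c\,r_\infty(n)$.

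If $f_L$ is SE, its term in $R$ is at most a constant times the residual's term. This proves (14).

By (14) and conditional Gaussianity, we can choose $c_1>0$ with
$$\Pr\big(x_{out}\in\mathcal U,\ |\partial_1f(x_{out})|\le c_1\sqrt R\big)\le p_0/4 .$$
Choose $M$ with $\Pr(\sup_{\mathcal X}\|\nabla^2f\|>M)\le p_0/4$. What remains of $\mathcal I$ has probability at least $p_0/2$. There, either $S(\Lambda)\ge1$, or a step of length $c_1\sqrt R/M$ along $\pm e_1$ stays in $\mathcal X$ and gains at least $c_1^2R/(2M)$.

**The case $\nu<2$.** Choose $K$ with $t_K\le n_*^{-1/2}<t_{K-1}$, and write $h=h_K$ and $t=t_K<1$. Iterating the identity $\Delta_{2h}^2=4\Delta_h^2+\Delta_h^4$ gives
$$|\Delta_h^2f|\le4^{-K}|\Delta_1^2f|+\sum_{k=1}^K4^{k-K-1}|\Delta_{h_k}^4f| .$$
If $f^*-f(x)\le t$, then at each level $k\le K$ the point $x$ lies in a cube with $\Gamma_Q\le1$. Lemma D.2 with $\epsilon=1$ gives $|\Delta^4_{h_k}f(x)|\le t_k(Z_k+1)$. Since $\nu<2$, the resulting sum is geometric, and
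$$\mathbb E\sup_{x\in\mathcal X:\,f^*-f(x)\le t}|\Delta_h^2f(x)|\le Ct. \tag{15}$$

If $\Pr(S(\Lambda)>t)\ge p_0/4$, we are done. Otherwise put $X=\Delta_h^2f(x_{out})$. By (15), Markov's inequality and the definition of $\mathcal I$, there is a constant $M$ with
$$\Pr(x_{out}\in\mathcal U,\ X\ge-Mt)\ge p_0/2 .$$
So, with probability at least $p_0/4$, the history satisfies both $x_{out}\in\mathcal U$ and $\Pr(X\ge-Mt\mid\mathcal D)\ge p_0/4$.

Apply (13) to the residual if $\nu_\delta\le\nu_L$, and to $f_L$ otherwise. Take $\psi$ supported in the open unit ball, with $\psi(0)=1$. By (12), $X$ has conditional standard deviation at least $c_2t$ on these histories. Writing $F_0$ for the standard normal distribution function, we obtain
$$\Pr(X\ge2t\mid\mathcal D)\ge F_0\big(F_0^{-1}(p_0/4)-(M+2)/c_2\big)>0 .$$
Both points $x_{out}\pm he_1$ lie in $\mathcal X$, so $S(\Lambda)\ge X/2$. Thus $S(\Lambda)\ge t\ge cn_*^{-1/2}$ with probability bounded below.

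**The case $\nu=2$.** Let $h=n_*^{-1/4}$ and $\tau\le h/2$. By (F3), the process $\Delta_\tau^2f$ has variance at most $C\tau^4\log(1/\tau)$ and canonical distance at most $C|x-y|$. Dudley's entropy bound gives
$$\mathbb E\sup_{\mathcal X}|\Delta_\tau^2f|\le C\tau^2\log(1/\tau).$$

Let $X=f(x_{out}+\tau e_1)-f(x_{out}-\tau e_1)$. Apply (13) to the same process as in the previous case, now with $\psi(y)=y_1$ for $|y|\le1/2$. When $x_{out}\in\mathcal U$, (12) shows that $X$ has conditional standard deviation at least $c\tau h$.

Remove two events of probability at most $p_0/4$ from $\mathcal I$, as in the case $\nu>2$. With probability at least $p_0/2$, either $S(\Lambda)\ge1$ or
$$2S(\Lambda)\ge|X|+\Delta_\tau^2f(x_{out})\ge c\tau h-C\tau^2\log(1/\tau).$$
Taking $\tau=c'h/\log n_*$ with $c'$ small gives $S(\Lambda)\ge cn_*^{-1/2}/\log n_*$. ∎
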